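# Tokenisation is in APX Unless Tokens Predict Their Neighbours

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal tokenisers are NP-hard to approximate within almost any factor. We identify a property of the data on which this hardness depends. For direct tokenisers with budget $K$ and tokens of polylogarithmic length, the deciding quantity is the pointwise mutual information $\tau$ across token boundaries, and there is a sharp threshold at $\tau=\log K$. Below it, a polynomial-time algorithm that respects the budget approximates compression within a constant factor, and unigram log-likelihood within $O(\tau+\log\log K)$ bits per token. If token frequencies are also Zipfian, both ratios are $1+o(1)$. Above it, no constant ratio is possible unless P = NP. We also prove a tight square-root law, which bounds the loss in likelihood by what a larger vocabulary could still gain.

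## 1 Introduction

Theory and practice disagree about tokenisation. Finding the vocabulary that best compresses a dataset is NP-hard (Whittington et al., 2025), and APX-hard over two letters (Kastreva et al., 2026a). On datasets of length $N$, even a ratio of $N^{1-\varepsilon}$ is out of reach (Kastreva et al., 2026b; Ion et al., 2026; Bastan et al., 2026; see Baliga et al., 2026, for merge sequences). Kastreva et al. (2026b) prove the same for unigram log-likelihood. On pre-tokenised text, however, heuristics come within a few percent of certified lower bounds (Tempus et al., 2026; Du and Chen, 2026). Kastreva et al. (2026b) therefore call for data-specific guarantees, which raises the question:

> *what must a dataset contain in order to be hard to tokenise?*

Existing algorithms do not answer it. They approximate the number of tokens *saved* (Kozma and Voderholzer, 2024; Ion et al., 2026), exceed the budget by a growing factor (Bastan et al., 2026), or have ratios close to those of trivial tokenisers. Three questions remain:

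> *(i) does some measurable property of the data give a good approximation at the exact budget? (ii) where does such a guarantee stop? (iii) what happens for the marginal likelihood used by UnigramLM?*

We answer all three using a classical idea: linguistic units end where the text becomes hard to predict (Harris, 1955). Cutting text at points of low mutual information is a long-standing heuristic (Sproat and Shih, 1990; Hu et al., 2025). We give an algorithm that competes with *every* tokeniser whose rare tokens begin and end at such points (Theorem 1). It needs no generative assumption, and to our knowledge it is the first guarantee of this kind. We then show that its hypothesis follows from a flat likelihood curve (Theorem 2), and that it holds for weakly dependent sources (Theorem 3).

Finally, we prove matching lower bounds (Theorems 4 and 5). They show in particular that UnigramLM's objective is not in APX, which Kastreva et al. (2026b) left open. Table 1 collects the results.

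| Mutual information across optimal boundaries | Compression | Log-likelihood |
|---|---|---|
| at most $\alpha\log K$, for fixed $0<\alpha<1$ | ratio 13; no approximation scheme | loss of $\Theta(\alpha\log K)$ bits per token |
| the same, with Zipfian frequencies | ratio $1+o(1)$ | ratio $1+o(1)$ |
| at most $(1+o(1))\log K$ | not in APX | not in APX |

*Table 1: Direct tokenisation with tokens of $\operatorname{polylog}K$ bits, assuming P ≠ NP.*

## 2 Tokenisation

A **dataset** $\mathcal D$ is a multiset of non-empty strings of total length $N$, over an alphabet $\Sigma$ with $|\Sigma|\ge2$. A **segmentation** $\pi$ cuts each string into tokens. For $K,L\ge 2$, it is a **$(K,L)$-segmentation** if its tokens have length at most $L$ and at most $K$ distinct tokens are not single characters. A direct tokeniser uses the best segmentation over its vocabulary, so it suffices to find a good segmentation. Logarithms are in base 2.

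### 2.1 Tokenisation Objectives

Let token $s$ appear $f_s$ times in $\pi$, and let $F=\sum_s f_s$. The **compression** and **log-likelihood** objectives are

$$\mathfrak G_{\rm comp}(\pi)=F,\qquad \mathfrak G_{\rm ll}(\pi)=\sum_s f_s\log\frac F{f_s}.$$

UnigramLM (Kudo, 2018) instead chooses a distribution $p$ on the vocabulary. Let $P(w)$ be the sum of $\prod_i p(s_i)$ over all segmentations $w=s_1\cdots s_m$. The **marginal** objective is $\mathfrak G_{\rm marg}(p)=-\sum_{w\in\mathcal D}\log P(w)$.

**Fact 1.**

- (a) If $q\ge0$ and $\sum_s q(s)\le1$, then $\mathfrak G_{\rm ll}(\pi)\le-\sum_s f_s\log q(s)$.
- (b) If $p(s)=f_s/F$, then $\mathfrak G_{\rm marg}(p)\le\mathfrak G_{\rm ll}(\pi)$.
- (c) $\sum_{1\le|w|\le L}P(w)\le L$.

Part (a) is Gibbs' inequality, and (b) keeps one term of each $P(w)$. For (c), note that $\sum_{|w|=j}P(w)$ is the probability that a stream of independent tokens has a boundary after $j$ characters.

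### 2.2 Cohesion

Throughout, we write

$$k=\log K,\qquad \chi=\log(2|\Sigma|),\qquad \ell=\lceil\max\{\chi L,k\}\rceil,\qquad a=3\log\ell .$$

Thus $\ell\ge2L$ bounds the length of a token in bits. Let $\operatorname{occ}(u)$ count all occurrences of a substring $u$ in $\mathcal D$, and let $I(u)=\log(N/\operatorname{occ}(u))$. Passing to a substring never increases $I$. A substring of length at most $L$ is:

- **recurrent** if $I(u)\le k+a$;
- **common** if $I(u)\le k-a$ or it is a single character;
- **rare** if it is not common.

**Definition 1.** A **position** is a gap between adjacent characters, or an end of a string. Its **cohesion** is the maximum of

$$I(x)+I(y)-I(xy)$$

over non-empty $x$ ending there and non-empty $y$ starting there such that $xy$ is recurrent. It is $0$ if there is no such pair. Given $\tau\ge0$, a position is **loose** if its cohesion is at most $\tau$. A token occurrence is **bound** if it is rare and one of its endpoints is not loose.

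Cohesion never exceeds $\log K+3\log\ell$. Our algorithm allows $\tau$ up to $\log K-9\log\ell$. Cohesion above this value requires $x$ and $y$ that each occur fewer than $\ell^9N/K$ times, and that each accompany the other in more than an $\ell^{-12}$ fraction of their occurrences. This is the sense in which a token predicts its neighbour.

## 3 Below the Threshold, Direct Tokenisation is in APX

### 3.1 The Algorithm

Common strings are few enough that we can buy them all. The difficulty lies with rare tokens, which may use almost the whole budget. Cutting at loose positions reveals them only approximately, since one token can leave different fragments in different contexts. We must merge these fragments without spending a second vocabulary entry.

Fix an integer $0\le\tau\le k-3a$. Each substring $u$ with $|u|\le L$ gets a **price** $c(u)$, and we fix two parameters $\delta$ and $\gamma$:

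- For compression, $c(u)=\delta=\gamma=1$.
- For log-likelihood, $c(u)=I(u)+\log 2L$, except that the price of a character is capped at $\chi$. Here $\delta=\tau+2a+\log2L$ and $\gamma=k+a+\log2L$.

Let $\Phi(u)$ be the least price of a segmentation of $u$ into common strings. A string is **cheap** if it is empty, or has length at most $L$ and $I\le\tau+2a$. Substrings of cheap strings are cheap, and non-empty cheap strings are common.

An **atom** is the text between two consecutive loose positions. The **gain** of $u$ is $g(u)=\max\{0,\Phi(u)-\gamma-8\delta\}$. Its **weight** is $g(u)$ times its number of occurrences as an atom. For recurrent $s$, define

$$\operatorname{Ball}(s)=\{\text{atoms }u: s=xuy\text{ for some cheap }x,y\},$$

viewed as a set of strings. Let $\operatorname{Ball}^+(s)$ be the union of all balls that intersect $\operatorname{Ball}(s)$. Finally, take the longest prefix and the longest suffix of $s$ that are each a concatenation of two cheap strings. The **core** $z(s)$ is the possibly empty string left after deleting both.

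**Algorithm 1.**

1. Put all common strings in the vocabulary, and let $K'$ be the remaining budget.
2. Repeat $K'$ times, or until no ball has uncovered weight: pick the recurrent $s$ whose ball has the most uncovered weight, add $z(s)$ if it is non-empty, and mark $\operatorname{Ball}^+(s)$ as covered.
3. Output a least-price segmentation $\hat\pi$ over this vocabulary.

Step 2 adapts the greedy algorithm of Charikar et al. (2001) for clustering with outliers. Ion et al. (2026) also trim tokens to cores, using a fixed grid of positions.

### 3.2 The Guarantee

**Theorem 1.** *Let $0\le\tau\le\log K-9\log\ell$ be an integer. Algorithm 1 runs in deterministic polynomial time and outputs a $(K,L)$-segmentation $\hat\pi$. Let $\pi$ be any $(K,L)$-segmentation, with $F$ token occurrences of which $R$ are rare, and let its bound occurrences have total length $B$. Then, with the respective prices,*

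$$\mathfrak G_{\rm comp}(\hat\pi)\le F+11R+B+F/\ell,$$

$$\mathfrak G_{\rm ll}(\hat\pi)\le\mathfrak G_{\rm ll}(\pi)+11\tau R+\chi B+80F\log\ell .$$

*Proof sketch.* A rare recurrent token with loose endpoints either splits into two common strings, or consists of one atom and two cheap margins. So whatever $\pi$ gains over common strings is essentially the weight of $K$ balls. The greedy step covers almost as much weight, and one core serves a whole expanded ball. Appendix A gives the full proof. ∎

In particular, suppose an optimal segmentation has tokens of length at most $L$, none of them bound. Then we obtain a 13-approximation for compression. From now on, $\hat\pi$ denotes the best among the outputs for all $\tau$ and the character-level segmentation, so $\tau$ need not be known.

**Corollary 1 (Zipfian data).** *In Theorem 1, suppose that $B\le F/\ell$, that $\pi$ uses $\Theta(K)$ distinct tokens, and that the $i$-th most frequent has frequency $\Theta(F/(i\log K))$. Then, for large $K$, $\hat\pi$ is within a factor $1+O(\log\ell/\log K)$ of $\pi$ under either objective.*

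**Corollary 2 (UnigramLM).** *Let $p$ be any distribution on a vocabulary with budget $K$ and tokens of length at most $L$. Draw $\pi$ from its posterior over segmentations of $\mathcal D$. For $\tau$ as in Theorem 1, the empirical token distribution $\hat p$ of $\hat\pi$ satisfies*

$$\mathfrak G_{\rm marg}(\hat p)\le\mathfrak G_{\rm marg}(p)+\mathbb E\,[\,11\tau R+\chi B+81F\log\ell\,].$$

## 4 When Boundaries are Loose

We now give two guarantees whose statements do not mention cohesion. Let $\mathfrak G^\star_{\rm ll}(K,L)$ be the optimum over $(K,L)$-segmentations. The **redundancy** of a $(K,L)$-segmentation $\pi$ is the number of bits per token that a much larger vocabulary would save:

$$\Delta(\pi)=\frac{\mathfrak G_{\rm ll}(\pi)-\mathfrak G^\star_{\rm ll}(K^4,3L)}F .$$

**Theorem 2 (Square-root law).** *Let $\ell=O(\log K)$ and let $K$ be sufficiently large. For every dataset and every $(K,L)$-segmentation $\pi$,*

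$$\mathfrak G_{\rm ll}(\hat\pi)\le\mathfrak G_{\rm ll}(\pi)+O\Big(\sqrt{(\Delta(\pi)+1)\log K}\Big)\,F .$$

*Proof sketch.* Fusing the tokens around a typical cohesive boundary saves $\Omega(\tau)$ bits, so only $O((\Delta+1)F/\tau)$ tokens are bound. We then balance the terms of Theorem 1. See Appendix B.1. ∎

Call a stationary token process $(s_i)_{i\in\mathbb Z}$ **$\iota$-dependent** if $\Pr[A\cap A']\le2^\iota\Pr[A]\Pr[A']$ whenever $A$ is determined by $(s_i)_{i\le0}$ and $A'$ by $(s_i)_{i>0}$. Unigram models have $\iota=0$.

**Theorem 3.** *Consider an $\iota$-dependent process over any vocabulary with budget $K\ge|\Sigma|$ and tokens of length at most $L$, where $2\iota+31\log\ell\le\log K$. Let $\mathcal D$ be the single unsegmented string $s_1\cdots s_n$, with $n\ge K\ell^{11}$. Then*

$$\mathbb E\,\mathfrak G_{\rm comp}(\hat\pi)\le13n,\qquad \mathbb E\,\mathfrak G_{\rm ll}(\hat\pi)\le\mathbb E\,\mathfrak G^\star_{\rm ll}(K,L)+O(\iota+\log\ell)\,n .$$

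*Proof sketch.* Almost every true boundary has cohesion at most $2\iota+O(\log\ell)$. See Appendix B.2. ∎

## 5 The Threshold and the Losses are Tight

We reduce from two gap problems on simple cubic graphs $G$ with $J$ vertices. There is a constant $0<\varepsilon_0<1$ for which it is NP-hard to distinguish:

- a minimum vertex cover $\operatorname{vc}(G)\le v$ from $\operatorname{vc}(G)\ge v+\varepsilon_0J$, given $v\le J$ (Chlebík and Chlebíková, 2006);
- a maximum cut $\mu(G)\ge\kappa$ from $\mu(G)\le\kappa-\varepsilon_0J$, given $\kappa\le3J/2$ (see Kastreva et al., 2026b, App. B.3).

### 5.1 Above the Threshold

For $\tau\ge\log K+3\log\ell$, every position is loose and $B=0$. To rule out any constant ratio there, we need hardness with *short* tokens. The earlier $N^{1-\varepsilon}$ bounds for direct tokenisation use tokens of length polynomial in $K$.

**Reduction 1.** Give each vertex a letter, and each edge $e=(u,u')$ three letters $\alpha_e,c_e,\beta_e$. Take the $6J$ words in the sets $\{u,\alpha_e\}\,c_e\,\{u',\beta_e\}$. Replace each letter $x$ by $r$ binary blocks. Its $j$-th block is $11\,0y_1\,0y_2\cdots0y_b\,0$, where $y_1\cdots y_b$ identifies $(x,j)$ and $b=O(\log Jr)$ is fixed. Set $K=9J/2+v$.

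The words are those of Bastan et al. (2026), who adapt Néraud (1990). The encoding appears in their paper and in Kastreva et al. (2026b). What we add is the analysis for small $r$ and for the marginal objective.

**Theorem 4.** *Unless P = NP, binary direct tokenisation has no constant-factor approximation under $\mathfrak G_{\rm comp}$, $\mathfrak G_{\rm ll}$ or $\mathfrak G_{\rm marg}$, even if all strings have length $O(\log^2K)$. Without the length restriction, $\mathfrak G_{\rm marg}$ has no $N^{1/7}$-approximation.*

*Proof sketch.* YES instances need two tokens per string. In NO instances, every segmentation cuts $\Omega(Jr)$ blocks, which costs $\Omega(Jr\log J)$ bits even after marginalising. See Appendix C.1. ∎

### 5.2 Below the Threshold

**Theorem 5.** *There is a constant $\eta>0$ such that the following holds for every sufficiently large constant $W$, unless P = NP. Consider instances with $\ell=O(\log K)$, and $(K,L)$-segmentations $\pi$ whose boundaries all have cohesion at most $(\log K)/W$. No polynomial-time algorithm with budget $K$ always achieves:*

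- *(a) compression at most $(1+\eta)F$; or*
- *(b) log-likelihood objective at most $\mathfrak G_{\rm ll}(\pi)+\eta F(\log K)/W$, even if $\Delta(\pi)\le5(\log K)/W^2$.*

Part (b) shows that both the linear dependence on $\tau$ in Theorem 1 and the square root in Theorem 2 are optimal. The proof is in Appendices C.2 and C.3.

Bottom-up tokenisers, which apply $K$ pair merges in order, admit no analogue of Theorem 1. We prove this in Appendix C.4.

**Proposition 1.** *Unless P = NP, for every $\rho$ there is an $L$ such that bottom-up compression has no $\rho$-approximation on strings of length at most $L$. This holds even when the optimum turns each string into one token, and so has no bound tokens.*

## 6 Conclusion

When tokens are short, direct tokenisation is inapproximable only if every good tokeniser must separate rare strings that nearly determine each other. Otherwise it has a constant-factor approximation at the exact budget, and Zipfian frequencies bring the ratio to $1+o(1)$. A natural next step is to measure how much text lies in bound tokens under deployed tokenisers.

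## Limitations

Our bounds are asymptotic. Theorem 1 needs $K\ge\ell^9$, far more than current vocabularies, so it does not account numerically for the small gaps seen in practice. We have not measured cohesion on corpora. Our guarantees compare with tokenisers whose tokens have length at most $L$. Theorem 5 and Proposition 1 use unbounded alphabets. We do not show that the $O(\log\ell)$ bits per token are necessary.

## A Proof of Theorem 1 and its Corollaries

Both price functions have the following properties, directly from their definitions.

- **(P1)** If a recurrent $xy$ is split into $x$ and $y$ at a loose position, then $c(x)+c(y)\le c(xy)+\delta$.
- **(P2)** Non-empty cheap strings have price at most $\delta$.
- **(P3)** Recurrent strings have price at most $\gamma$, and rare strings have price at least $\gamma-\delta$.
- **(P4)** Characters have price at most $\chi_0$, where $\chi_0=1$ for compression and $\chi_0=\chi$ for log-likelihood. Hence $\Phi(u)\le\chi_0|u|$.

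Also, $\Phi(uu')\le\Phi(u)+\Phi(u')$.

### A.1 Three Lemmas

**Lemma 1 (One atom per token).** *Take an occurrence of a rare recurrent string $s$ with loose endpoints. Either $\Phi(s)\le c(s)+\delta$, or the occurrence is $xuy$, with $x,y$ cheap and $u$ occurring there as an atom.*

*Proof.* Each loose position inside the occurrence splits it as $s=xy$ with

$$I(x)+I(y)\le I(s)+\tau\le k+a+\tau .$$

If some such split has $I(x),I(y)\le k-a$, then both sides are common and (P1) gives the first case.

Otherwise, every such split has one side with $I>k-a$. The other side then has $I<\tau+2a$ and is cheap. At the two endpoints, one side is empty and so is also cheap. Take the last loose position whose left side is cheap. It is not the right endpoint, because $s$ is rare and hence not cheap. At the next loose position, the right side must be cheap. The atom between these two positions is the required $u$. ∎

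**Lemma 2 (One core per expanded ball).** *Every $u\in\operatorname{Ball}^+(s)$ is a concatenation of $z(s)$ and six cheap strings, in some order.*

*Proof.* There are $s'$ and $u_0$ such that

$$s=x_0u_0y_0,\qquad s'=x_1u_0y_1=xuy,$$

with all six margins cheap.

If $z(s)$ is empty, then $s$, and hence $u_0$, is a concatenation of four cheap strings. So $s'$, and hence $u$, is a concatenation of six.

Otherwise, $z(s)$ lies inside $u_0$, because $x_0$ and $y_0$ are cheap. Identifying the two copies of $u_0$ places $z(s)$ inside $s'$. We claim that it lies inside $u$. Suppose a character of $z(s)$ lies to the left of $u$. The prefix of $u_0$ ending with this character is then a substring of $x$, so it is cheap. The prefix of $s$ ending with this character is thus a concatenation of two cheap strings and was deleted, a contradiction. The right side is symmetric.

The part of $s'$ to the left of $z(s)$ consists of $x_1$ and a substring of the deleted prefix of $s$. It is therefore a concatenation of three cheap strings, and so is its portion inside $u$. The same holds on the right. ∎

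**Lemma 3 (Greedy covering; after Charikar et al., 2001).** *For any non-negative weights $\omega$, the weight covered by $m$ greedy rounds is at least the weight of the union of any $m$ balls $O_1,\dots,O_m$.*

*Proof.* We use induction on $m$, the case $m=0$ being trivial. Let the first round pick the ball $A$, with expansion $A^+\supseteq A$. Apply the induction hypothesis with the weights on $A^+$ set to zero. For every $i$, the total covered weight is then at least

$$\omega\Big(A^+\cup\bigcup_{j\ne i}O_j\Big).$$

If $A$ meets some $O_i$, then $O_i\subseteq A^+$ and we are done. Otherwise, for $i=1$ this weight is at least $\omega(A)+\omega(\bigcup_{j\ne1}O_j)$, and $\omega(A)\ge\omega(O_1)$ by the greedy choice. ∎

### A.2 Proof of Theorem 1

**Step ①. Budget and running time.** For each length, the counts $\operatorname{occ}(u)$ sum to at most $N$. So at most $LK/\ell^3$ non-character strings are common, and $K'\ge(1-L/\ell^3)K$. Each round adds at most one token, of length at most $L$.

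There are $O(N^2)$ substrings, and both $\Phi$ and the last step of the algorithm are shortest-path computations. All prices and weights are logarithms of rationals with polynomially many bits, so they can be compared exactly.

**Step ②. The price of $\hat\pi$.** Write $\Phi(\mathcal D)=\sum_{w\in\mathcal D}\Phi(w)$, and let $\hat\Omega$ be the covered weight. Start with a segmentation into common strings of price $\Phi(\mathcal D)$.

Cut it at both endpoints of every occurrence, as an atom, of a covered $u$ with $g(u)>0$. These positions are loose, and any token we split is common and not a character, hence recurrent. By (P1), each cut adds at most $\delta$, and the resulting pieces are common.

The tokens inside such an occurrence now have total price at least $\Phi(u)$. Replace them by the segmentation of Lemma 2, whose price is at most $\gamma+6\delta$ by (P2) and (P3). After paying for two cuts, we save at least $g(u)$. Hence

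$$c(\hat\pi)\le\Phi(\mathcal D)-\hat\Omega. \tag{1}$$

**Step ③. The price of $\pi$.** Let $\xi=\chi_0LN/\ell^3$. Since $\chi_0L\le\ell$ and $N\le LF\le\ell F/2$, we have $\xi\le F/(2\ell)$. Now $\Phi(\mathcal D)$ is at most the sum of $\Phi(s)$ over the token occurrences of $\pi$, which fall into four classes.

- *Common tokens* have $\Phi(s)\le c(s)$.
- *Bound tokens* contribute at most $\chi_0B$ in total.
- *Rare tokens that are not recurrent* have at most $K$ types, each with fewer than $N/(K\ell^3)$ occurrences. They contribute at most $\xi$.
- *All other tokens* satisfy Lemma 1. In its first case, $\Phi(s)\le c(s)+\delta$. In its second case, $u\in\operatorname{Ball}(s)$ and
$$\Phi(s)\le\Phi(u)+2\delta\le g(u)+\gamma+10\delta\le g(u)+c(s)+11\delta .$$

Different token occurrences contain different atom occurrences. So the gains $g(u)$ sum to at most the weight $\Omega$ of a union of at most $K$ balls, and

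$$\Phi(\mathcal D)\le c(\pi)+11\delta R+\chi_0B+\xi+\Omega. \tag{2}$$

**Step ④. Combining the bounds.** Assign each atom of this union to one ball containing it, and keep the $K'$ balls with the heaviest shares. Lemma 3 then gives $\hat\Omega\ge(K'/K)\Omega$. Atom occurrences are disjoint, so $\Omega\le\chi_0N$, and hence $\hat\Omega\ge\Omega-\xi$. With (1) and (2),

$$c(\hat\pi)\le c(\pi)+11\delta R+\chi_0B+F/\ell. \tag{3}$$

For compression, this is the claim.

For log-likelihood, we have

$$\sum_u2^{-c(u)}\le\sum_{|u|\le L}\frac{\operatorname{occ}(u)}{2LN}+|\Sigma|\,2^{-\chi}\le1,$$

so $\mathfrak G_{\rm ll}(\hat\pi)\le c(\hat\pi)$ by Fact 1(a). Since $\operatorname{occ}(s)\ge f_s$,

$$c(\pi)\le\mathfrak G_{\rm ll}(\pi)+F\log\frac NF+F\log2L\le\mathfrak G_{\rm ll}(\pi)+2F\log\ell .$$

Substituting this and $\delta\le\tau+7\log\ell$ into (3) completes the proof. ∎

### A.3 Proofs of the Corollaries

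*Corollary 1.* As $F\ge N/\ell$ and $k\le\ell$, the token of rank $i$ occurs $\Omega(N/(i\ell^2))$ times. So every rare token has rank $\Omega(K/\ell^5)$. Summing the frequencies from this rank up to $O(K)$ gives $R=O(F\log\ell/k)$, which proves the claim for compression.

As $\tau\le k$, the log-likelihood loss is $O(F\log\ell)$. Tokens of rank above $\sqrt K$ have total frequency $\Omega(F)$, and each has $\log(F/f_s)\ge k/2$. Hence $\mathfrak G_{\rm ll}(\pi)=\Omega(Fk)$. ∎

*Corollary 2.* Let $p(\pi)$ be the product of the probabilities of the tokens of $\pi$. Its posterior probability is $p(\pi)/\prod_wP(w)$, so Fact 1(a) gives

$$\mathbb E\,\mathfrak G_{\rm ll}(\pi)\le\mathbb E[-\log p(\pi)]=\mathfrak G_{\rm marg}(p)+H(\pi).$$

The sequence of token lengths is a prefix-free code for $\pi$ over $L$ symbols, so the entropy $H(\pi)$ is at most $\mathbb E[F]\log L$. Now take expectations in Theorem 1 and apply Fact 1(b). ∎

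## B Proofs that Boundaries are Loose

Given a stationary token process, let $Z^-(x)$ be the probability that the text before a fixed token boundary ends with $x$. Let $Z^+(y)$ be the probability that the text after it starts with $y$. Over non-empty strings of length at most $L$, each of $Z^-$ and $Z^+$ sums to $L$. All strings $x,y$ below have such lengths.

### B.1 Proof of Theorem 2

Let $\Delta=\Delta(\pi)\ge0$ and $\tau=\lceil\sqrt{(\Delta+1)k}\,\rceil$. If $\tau>k/2$, the character-level segmentation has objective at most $\chi N\le\ell F=O(\tau)F$, and we are done. Otherwise, $16\log\ell\le\tau\le k-9\log\ell$ for large $K$. By Theorem 1, it suffices to show that $\chi B=O(\tau)F$.

Let $p(s)=f_s/F$, extended multiplicatively to token sequences. Define $Z^\pm$ using independent tokens drawn from $p$.

**Step ①. Most boundaries are typical.** Call a boundary of $\pi$ *atypical* if it is preceded by some $x$ with $\operatorname{occ}(x)<NZ^-(x)/\ell^3$, or followed by some $y$ with $\operatorname{occ}(y)<NZ^+(y)/\ell^3$. Summing $\operatorname{occ}$ over these strings shows that at most $2NL/\ell^3\le F/(2\ell)$ boundaries are atypical. They touch at most $F/\ell$ tokens.

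For each typical boundary that is not loose, fix $x,y$ attaining its cohesion. Let $t'$ be the shortest run of tokens that ends at the boundary and covers $x$. Define $t''$ likewise for $y$. We call $t=t't''$ the boundary's *group*.

**Step ②. Each group has a shorter code.** We define two sub-probability distributions on strings.

- For $q_1$, choose a pair $(x,y)$ with $|xy|\le L$, with probability $\operatorname{occ}(xy)/(NL^2)$. Choose a minimal token sequence $t'$ whose text ends with $x$, with probability $p(t')/Z^-(x)$. Choose $t''$ likewise for $y$, and output the text of $t't''$.
- For $q_2$, choose $w$ with $|w|\le L$, with probability $\operatorname{occ}(w)/(NL)$. Attach an independent token from $p$ on each side.

For a group $t$, typicality gives

$$\log\frac{q_1(t)}{p(t)}\ge I(x)+I(y)-I(xy)-8\log\ell\ge\frac\tau2 .$$

Suppose that $t$ contains $m\ge6$ rare tokens. Its tokens other than the first and last lie inside $xy$, so they spell a recurrent string. At least $m-2$ of them are rare, and each rare token has $p(s)\le\ell^4/K$. For large $K$, this gives

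$$\log\frac{q_2(t)}{p(t)}\ge(m-2)(k-4\log\ell)-(k+4\log\ell)\ge\frac{mk}4 .$$

So for every $m$, one of the two codes saves at least $m\tau/10$ bits on a group with $m$ rare tokens.

**Step ③. Fusing disjoint groups.** Let $n'$ be the number of rare token occurrences with an endpoint that is typical and not loose. Each lies in a group. Take a minimal family of groups covering these occurrences, sorted from left to right. No token lies in three of its groups, so its odd members are pairwise disjoint, and so are its even members. One of these two families contains at least $n'/2$ rare tokens. Fuse each of its groups into one token.

A fused token consists of a proper prefix of an old token, a recurrent string, and a proper suffix of an old token. Its length is at most $3L$. The new segmentation has at most $K+(KL)^2\cdot LK\ell^3\le K^4$ non-character types. Fact 1(a), applied with $(p+q_1+q_2)/3$, gives

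$$\mathfrak G^\star_{\rm ll}(K^4,3L)\le\mathfrak G_{\rm ll}(\pi)+F\log3-\tau n'/20 .$$

Hence $n'\le20(\Delta+2)F/\tau$, and $\chi B\le\ell(n'+F/\ell)=O(\tau)F$. ∎

### B.2 Proof of Theorem 3

Let $\pi$ be the segmentation $s_1,\dots,s_n$, and put $\theta=\ell^5$. Let $Q(w)$ be the expected number of occurrences of $w$ that start inside $s_0$ in the infinite text. Over pairs with $|xy|\le L$, we have $\sum_{x,y}Q(xy)\le L^3$.

**Step ①. Few boundaries are bad.** Call the boundary after $s_i$ *bad* if some pair $(x,y)$ surrounding it in $\mathcal D$, with $|xy|\le L$, satisfies one of the following.

1. $\operatorname{occ}(x)<nZ^-(x)/\theta$ or $\operatorname{occ}(y)<nZ^+(y)/\theta$.
2. $Q(xy)>2^\iota\theta\,Z^-(x)Z^+(y)$.
3. $\operatorname{occ}(xy)>\theta\,(3L^2+2^\iota nQ(xy))$.

By counting occurrences, condition 1 affects at most $2nL/\theta$ boundaries.

A fixed pair surrounds the boundary with probability at most $2^\iota Z^-(x)Z^+(y)$. So condition 2 has probability at most $\sum_{x,y}Q(xy)/\theta\le L^3/\theta$.

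For condition 3, condition on $(x,y)$ surrounding the boundary in the infinite text. This event depends only on $s_{i-L+1},\dots,s_{i+L}$. Occurrences starting inside $s_j$ depend only on $s_j,\dots,s_{j+L-1}$. The two ranges overlap for fewer than $3L$ values of $j$, each contributing at most $L$ occurrences. Every other $j$ contributes at most $2^\iota Q(xy)$ in conditional expectation. By Markov's inequality, the pair satisfies condition 3 with conditional probability at most $1/\theta$. At most $L^2$ pairs surround a boundary, so condition 3 has probability at most $L^2/\theta$.

The expected number of bad boundaries is therefore at most $2nL^3/\theta\le n/(4\ell^2)$.

**Step ②. All other boundaries are loose.** Let a recurrent $xy$ surround a boundary that is not bad. Then $\operatorname{occ}(xy)\ge n/(K\ell^3)\ge\ell^8\ge6\theta L^2$. As condition 3 fails, $\operatorname{occ}(xy)\le2\theta\,2^\iota nQ(xy)$. As conditions 1 and 2 fail and $N\le nL$,

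$$\frac{N\operatorname{occ}(xy)}{\operatorname{occ}(x)\operatorname{occ}(y)}\le2L\,\theta^4\,4^\iota\le\ell^{21}4^\iota .$$

So the boundary is loose for $\tau=\lceil2\iota+21\log\ell\rceil\le k-9\log\ell$. It follows that $\mathbb E[\chi B]\le n/(2\ell)$. Theorem 1 now gives the compression bound. Together with Fact 1(a), it also gives

$$\mathbb E\,\mathfrak G_{\rm ll}(\hat\pi)\le nH(s_1)+O(\iota+\log\ell)\,n .$$

**Step ③. No tokeniser does much better.** We can describe the text by an optimal vocabulary, its token counts, and the index of the token sequence among all sequences with those counts. This takes $\mathfrak G^\star_{\rm ll}(K,L)+O(K\ell+K\log nL)$ bits, and the second term is $O(n)$. So $\mathbb E\,\mathfrak G^\star_{\rm ll}(K,L)\ge H(\mathcal D)-O(n)$.

The text and the token lengths determine the tokens. Also, $\iota$-dependence gives $H(s_i\mid s_1,\dots,s_{i-1})\ge H(s_1)-\iota$. Hence $H(\mathcal D)\ge n(H(s_1)-\iota-\log L)$, which completes the proof. ∎

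## C Proofs of the Lower Bounds

In each reduction we assume that $J$ is sufficiently large. Evaluating the output of a better approximation algorithm would then separate YES from NO instances.

### C.1 Proof of Theorem 4

Let $r\le J^{1/5}$, and let $L=O(r\log J)$ be the common length of the encoded words.

**Step ①. Generating the words.** Any set of strings whose concatenations include all the unencoded words has size at least $9J/2+\operatorname{vc}(G)$. This is the lower bound in Lemma 3.1 of Bastan et al. (2026); we include a proof.

We may assume that each generator is a substring of a word, so it contains the letters of at most one edge. Count the letters $(\alpha_e,c_e,\beta_e)$. The four words of $e$ have count vectors $010$, $110$, $011$ and $111$, so at least three generators contain letters of $e$.

Suppose there are exactly three. Their vectors must be $010$, one of $100$ and $110$, and one of $001$ and $011$. Generating $111$ requires $100$ or $001$; by symmetry, say $100$. Then $\alpha_ec_eu'$ forces the generator with vector $010$ to be $c_e$ or $c_eu'$. So $uc_eu'$ forces $u$ to be a generator. Thus the one-letter vertex generators cover every edge that has only three generators, which proves the bound.

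**Step ②. YES instances.** Take the vertices of a cover. For an edge covered by $u$, add $\alpha_e$, $c_eu'$ and $c_e\beta_e$, and proceed symmetrically if it is covered only by $u'$. After encoding, each string consists of two tokens. So $\mathfrak G_{\rm comp}\le12J$, and both likelihood optima are at most $12J\log(12J)$.

**Step ③. NO instances cut many blocks.** Fix a segmentation within the budget and an index $j\le r$. Map each token to the sequence of letters whose $j$-th block it contains. The pattern $11$ occurs only at the starts of blocks, so every such occurrence is a true block. The at most $K$ non-empty images therefore generate every word in which no $j$-th block is cut. Adding the remaining words gives a generating set, so by Step ① there are at least $\varepsilon_0J$ of them. Summing over $j$, at least $\varepsilon_0Jr$ blocks are cut. In particular, $\mathfrak G_{\rm comp}\ge\varepsilon_0Jr$.

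Next, group the tokens of each string into *pieces*. Scan from the left, and close a piece at the first token boundary at which it contains a whole block. Attach any leftover to the last piece. Every cut block either contains a closing point or is the first whole block of a piece. So the total number $T$ of pieces is at least $\varepsilon_0Jr/2$. Also $T\ge6J$. Each letter occurs at most six times in the words, so no string occurs more than six times as a piece.

**Step ④. NO instances have low likelihood.** Let $p$ be any distribution on a vocabulary within the budget, with finite objective. For each $w\in\mathcal D$, the value $P(w)$ is at most the sum of $\prod_tP(t)$ over the divisions into pieces $t$ that arise from its segmentations.

There are at most $L^m$ divisions into $m$ pieces, and $\sum_{m\ge1}L^m(2L)^{-m}=1$. So some segmentation of $w$ has pieces with $P(w)\le\prod_t2L\,P(t)$. Choose one for every $w$, and apply Step ③ to the resulting segmentation of $\mathcal D$.

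By Fact 1(c), the sum of $2L\,P(t)$ over all $T$ pieces is at most $12L^2$. Concavity of the logarithm gives

$$\mathfrak G_{\rm marg}(p)\ge T\log\frac T{12L^2}\ge\frac{\varepsilon_0}4Jr\log J,$$

since $T/(12L^2)\ge\sqrt J$. By Fact 1(b), the same bound holds for $\mathfrak G_{\rm ll}$.

All three gaps are thus $\Omega(r)$. Taking $r=\lceil\log J\rceil$ proves the first claim. Taking $r=\lfloor J^{1/5}\rfloor$ gives $N=O(J^{6/5}\log J)$ and proves the second. ∎

### C.2 Proof of Theorem 5(a)

Let $W$ be an integer, and set $\eta=\varepsilon_0^2/20$. We use the walk construction of Kastreva et al. (2026b), with a polynomial blow-up in place of their constant one.

**Reduction 2.** Given $(G,\kappa)$, replace each vertex by $\lambda=J^W$ clones and each edge by a complete bipartite graph. The clones form the alphabet. The dataset consists of all $M=9\lambda^3J$ three-vertex walks, including those that return to their start. Set $L=3$ and $K=3\lambda^2J-\lambda^2\kappa$.

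The blown-up graph has $3\lambda^2J$ arcs. Its maximum cut is $\lambda^2\mu(G)$, as one sees by sampling one clone per vertex.

**Step ①. Cohesion.** Each walk occurs once and so is not recurrent. Each arc occurs $6\lambda$ times. Every position therefore has cohesion at most

$$2\log(\lambda J)-\log(9\lambda^2J/2)<\log J\le(\log K)/W.$$

**Step ②. YES instances.** Take as tokens all arcs except those leading from the first side of a maximum cut to the second. Every walk contains such a token, so $F=2M$.

**Step ③. NO instances.** Let $U$ be the set of arcs in the vocabulary. Let $i_x$ and $o_x$ count the arcs outside $U$ that enter and leave the clone $x$. At each clone, delete the smaller of these two sets. No clone then has both an incoming and an outgoing arc, so the remaining arcs lie on distinct edges of a cut. Hence

$$3\lambda^2J-|U|\le\lambda^2\mu(G)+\sum_x\min(i_x,o_x). \tag{4}$$

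As $|U|\le K$, the sum is at least $\varepsilon_0\lambda^2J$. By Cauchy–Schwarz, the number of walks with no arc in $U$ is

$$\sum_xi_xo_x\ge\frac{(\varepsilon_0\lambda^2J)^2}{\lambda J}=\frac{\varepsilon_0^2M}9 .$$

At most $K=o(M)$ walks are themselves tokens. Every segmentation thus uses at least $(2+\varepsilon_0^2/9-o(1))M>(1+\eta)\,2M$ tokens. ∎

### C.3 Proof of Theorem 5(b)

**Reduction 3.** Given $(G,v)$ and an integer $W\ge6/\varepsilon_0$, take $J$ copies of $G$ and blow each up with $\lambda=J^W$ clones per vertex. This gives $n=J^2\lambda$ nodes. Each node $\nu$ has a *name* $C_\nu$ made of two private characters, and each copy has its own character $\#$. The dataset contains:

- for each node, $W\lambda$ copies of the *heavy* string $h_\nu=\#C_\nu\#$;
- for each edge $(\nu,\nu')$, oriented arbitrarily, one *light* string $\#C_\nu\#C_{\nu'}\#$.

Set $L=7$ and $K=n+J\lambda v$.

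There are $M=(W+\frac32)n\lambda$ strings, and $\log K=(W+2)\log J+O(1)$. Write $A=(W+3)n\lambda\log n$.

**Step ①. YES instances.** Take as tokens all heavy strings, and the names of all clones of the vertices of a cover. Segment each light string as $h_\nu\cdot C_{\nu'}\cdot\#$ or $\#\cdot C_\nu\cdot h_{\nu'}$. This gives a segmentation $\pi$ with $F=(W+\frac92)n\lambda$. Give probability $1/(3n)$ to each heavy string and each name, and $1/(3J)$ to each $\#$. By Fact 1(a),

$$\mathfrak G_{\rm ll}(\pi)\le A+\tfrac32n\lambda\log J+O(M). \tag{5}$$

**Step ②. Cohesion and redundancy.** A string that touches two names occurs only once, so it is not recurrent. In every recurrent $xy$ surrounding a boundary of $\pi$, one side is therefore a single $\#$. So these boundaries have cohesion at most $I(\#)\le\log J+2\le(\log K)/W$.

By Fact 1(c), any $P$ gives the distinct strings of $\mathcal D$ total mass at most $7$. By Fact 1(b) and Gibbs' inequality, every segmentation, whatever its budget, has objective at least

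$$Wn\lambda\log n+\tfrac32n\lambda\log(n\lambda)-O(M).$$

Subtracting this from (5) leaves $\frac92n\lambda\log J+O(M)$. Hence $\Delta(\pi)\le5(\log K)/W^2$.

**Step ③. NO instances.** Fix any segmentation within the budget. It has at least $M$ tokens, so each occurrence of a token $s$ costs at least $\log(M/\operatorname{occ}(s))$ bits. This is at least $\log n-1$ if $s$ touches a name, and at least $\log J-2$ in all cases.

At most $K$ light strings contain a token touching two names. Ignoring them changes the bounds below by $O(K\log n)=O(M)$. In the other strings, charging one token to each name gives a total of $A-O(M)$. We now find a further cost of $\frac{\varepsilon_0}2Wn\lambda\log J-O(M)$.

*Case 1: at least $\varepsilon_0n/2$ heavy strings are not in the vocabulary.* Each of their copies has an additional token, which gives the claimed cost.

*Case 2: fewer are missing.* Call $\nu$ *trimmed* if the vocabulary contains $C_\nu$, $\#C_\nu$ or $C_\nu\#$. By the budget, at most $J\lambda(v+\varepsilon_0J/2)$ nodes are trimmed.

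Choose a random copy of $G$ and a random clone of each of its vertices. In expectation, at most $v+\varepsilon_0J/2$ chosen nodes are trimmed, so at least $\varepsilon_0J/2$ chosen edges have no trimmed endpoint. Each edge is chosen with probability $1/(J\lambda^2)$. So at least $\varepsilon_0n\lambda/2$ light strings have no trimmed node.

In such a string, $h_\nu$ and $h_{\nu'}$ overlap, so one name must be split between two tokens. This costs a further $\log n-1\ge W\log J$ bits, which again gives the claimed cost.

**Step ④. The gap.** The NO bound exceeds (5) by

$$\Big(\frac{\varepsilon_0W}2-\frac32\Big)n\lambda\log J-O(M)\ \ge\ \frac{\varepsilon_0}8F\log J-O(F)\ >\ \eta F\,\frac{\log K}W .$$

Here we used $F\le2Wn\lambda$ and $\log K\le2W\log J$. ∎

### C.4 Proof of Proposition 1

We adapt the source string of Kastreva et al. (2026b) by breaking it into short strings. Given $(G,\kappa)$, follow each of the $9J$ three-vertex walks of $G$ by a fresh character. Concatenate them $r$ at a time into $M=\lceil9J/r\rceil$ strings, each of length at most $L=4r$. Set $K=N-M-6J-\kappa$.

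In a YES instance, merge the $3J-\mu(G)$ arcs described in Step ② of Appendix C.2, with $\lambda=1$. This shortens every walk by one token. Then collapse each string from its right end, using $N-9J-M$ further merges. We have used at most $K$ merges, and each string is one token.

In a NO instance, let $U$ be the set of merged arcs, and let $m$ walks contain an arc of $U$. Since $\sum_x\min(i_x,o_x)\le\sum_xi_xo_x=9J-m$, inequality (4) with $\lambda=1$ gives $m-|U|\le6J+\mu(G)$.

Merges that form arcs make at most $m$ replacements in total. Every other substring of length at least two occurs only once, so every other merge makes at most one replacement. The number of remaining tokens is thus at least

$$N-m-(K-|U|)\ge M+\varepsilon_0J .$$

The gap is at least $1+\varepsilon_0r/10$, which exceeds $\rho$ for a large enough constant $r$. ∎
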